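\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\slack}{\operatorname{sl}}
\newcommand{\wmin}{\underline{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bias}{\mathbf{b}_{H,\gamma}}

\title{Sharp Bias Bounds for Fictitious Discount Algorithms\\
in Episodic Reinforcement Learning without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for episodic problems with horizon $H$ are usually run
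with a stationary policy and a fictitious discount factor $\gamma$. This leaves
a bias that further training does not remove. For ergodic Markov decision
processes (MDPs) with a positive initial distribution and
$\gamma=1-H^{-\sigma}$, $\sigma\in(0,1)$, Guo, Hu and Zhang bounded the bias by
$O(H^{-\sigma/2})$ for truncated REINFORCE with discounted advantage estimation
(DAE) and by $O(H^{-\sigma})$ for a doubly discounted variant. We remove the
ergodicity assumption and determine the worst-case bias of both algorithms.
With the best tuning it is $\Theta(\Lambda\log H/H)$ on weakly communicating
MDPs and $\Theta(\Lambda\log^2H/H)$ on arbitrary finite MDPs, where $\Lambda$
bounds the span of a solution of the average reward optimality equations. On
ergodic MDPs, truncated DAE attains $O(\Lambda/H)$ from any initial
distribution, which is the best order in $H$ available to stationary policies.
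The upper bounds hold for all iterates after polynomially many episodes. The
lower bounds hold for every discount factor and regularization weight. They also
show that discounting and truncation are both needed: on two-state MDPs, the
worst-case bias is $\Omega(1)$ for undiscounted REINFORCE and
$\Omega(H^{-1/2})$ for untruncated DAE.
\end{abstract}

\section{Introduction}
An episodic task asks for a large undiscounted reward over $H$ steps, and its
optimal policy depends on time. Common implementations of the policy gradient
method nevertheless discount the sampled returns by a factor $\gamma<1$ and use
one policy at all steps. We call the sub-optimality that persists after training
the \emph{bias} of such an algorithm.

Guo, Hu and Zhang \cite{GHZ} gave the first global guarantees for this recipe.
They assume that every policy induces an ergodic chain and that the initial
distribution is positive. For $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, they
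show that the best iterate of Truncated DAE REINFORCE has bias
$O(H^{-\sigma/2})$, and that of Doubly Discounted REINFORCE has bias
$O(H^{-\sigma})$ \cite[Theorems 15 and 19]{GHZ}. The constants grow with the
worst mixing time over all policies. They ask whether the theory extends to
weakly communicating MDPs and whether the positive initial distribution can be
dispensed with. Their work also leaves open how small the bias can be made.

We answer the first question, answer the second for ergodic MDPs, and find the
exact order of the bias. The table shows the dependence on $H$ and on the span
parameter $\Lambda\ge1$ of \S\ref{sec:setup}.

\begin{center}
\begin{tabular}{lccc}
\toprule
Class of MDPs & \cite{GHZ} & Our upper bound & Our lower bound\\
\midrule
Ergodic, fixed mixing constants & $H^{-\sigma/2}$, $H^{-\sigma}$
 & $\Lambda/H$ (truncated DAE) & $1/H$\\
Weakly communicating & none & $\Lambda\log H/H$ (both) & $\Lambda\log H/H$\\
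Arbitrary & none & $\Lambda\log^2H/H$ (both) & $\Lambda\log^2H/H$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Our approach.}
The analysis of \cite{GHZ} treats DAE as an inexact gradient method for the
average reward, which requires mixing. We do not compare the update with the
gradient of an objective. We show that along the random iterates the discounted
value of every state is almost nondecreasing, and that the regularizer does not
let any action keep a large advantage for long. A window of consecutive updates
therefore does nearly as well as one step of value iteration
(Theorem~\ref{thm:disc}). A separate lemma converts discounted optimality into
finite-horizon optimality in any MDP (Lemma~\ref{lem:transfer}). For the lower
bounds we construct regions of bad policies that the stochastic iterates do not
leave. In the central example, a stationary policy uses the state to remember
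the parity of time, and the cut at the end of the episode makes this policy
stable.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the upper bounds in the table for the two algorithms of
\cite{GHZ}, changing only their tuning (Theorems~\ref{thm:dae}
and~\ref{thm:dd}). With the original choice $\gamma=1-H^{-\sigma}$, both have
bias at most $(\Lambda+o(1))H^{-\sigma}$ on weakly communicating MDPs, and both
attain this bound (Proposition~\ref{prop:const}).
\item We prove matching lower bounds for the stochastic algorithms themselves,
for all discount factors and regularization weights (Theorem~\ref{thm:lower}).
\item We treat DAE without truncation, which \cite{GHZ} describes but does not
analyze. Its bias on weakly communicating MDPs can be made to decay polynomially
in $H$ (Theorem~\ref{thm:plain}), but not faster than $H^{-1/2}$.
\end{itemize}

\paragraph{Related work.}
The DAE direction is biased \cite{Thomas} and need not be a gradient \cite{NT}.
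Nota \cite{Nota} recovers the guarantees of gradient ascent by sending $\gamma$
to one. Laroche and Tachet des Combes \cite{LT} show that exact tabular updates
with arbitrary state weights improve all values monotonically and, given enough
coverage, converge. Our almost-monotonicity step is a noisy and regularized
version of their observation. Zhang, Tachet des Combes and Laroche \cite{ZTL}
treat a regularized actor-critic method with uniformly ergodic behavior
policies. Wang, Zhou, He and Duan \cite{WZHD} study exact expected updates under
ergodicity or absorption, and bound the gradient mismatch by $O(1-\gamma)$.
These papers do not bound the gap to the optimum of an episode cut at time $H$,
and we know of no earlier improvement of the bounds of \cite{GHZ} for that gap.
Finite-horizon analyses such as \cite{KWD,BK} use a separate policy for each
step. The log-barrier and our step-size schedule come from \cite{AKLM,ZKOB}, and
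last-iterate bounds for other regularized methods appear in \cite{LTMM,DLW}.

Span-based comparisons of discounted and average reward values are standard
\cite{WWY,ZC1,ZC2}, and Lemma~\ref{lem:transfer} starts from them.
Lemma~\ref{lem:step} is a form of non-uniform smoothness \cite{Mei}, proved
through the rational structure of the resolvent (see, e.g., \cite{MM}).
Lemma~\ref{lem:tail}(d) adapts the bound on surprise probabilities of
\cite{NPZ}. Our examples use potential-based shaping \cite{NHR}, whose terminal
effect was noted in \cite{Grzes}. The state aliasing caused by time limits is
discussed in \cite{Pardo}.

\paragraph{Outline.}
\S\ref{sec:prelim} sets up the problem and states four lemmas. \S\ref{sec:dae}
and \S\ref{sec:dd} give the upper bounds, \S\ref{sec:lower} gives the lower
bounds, and \S\ref{sec:end} discusses extensions. Proofs are in the appendix.

\section{Problem setup and preliminaries}\label{sec:prelim}
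\subsection{Problem setup}\label{sec:setup}
The MDP has $S$ states, $A$ actions, transition probabilities $p(s'|s,a)$,
rewards $r(s,a)\in[0,1]$, an initial distribution $\rho$ (a row vector) and a
horizon $H\ge2$. Write $P_af(s)=\sum_{s'}p(s'|s,a)f(s')$ and
$\spn(f)=\max f-\min f$. A stationary policy $\pi$ has transition matrix
$P_\pi$, reward vector $r_\pi$ and state distributions
$\rho_h^\pi=\rho P_\pi^h$. We drop the index $\pi$ when it is clear. The
objective is $V^H(\pi)=\frac1H\E\sum_{h=0}^{H-1}r(s_h,a_h)$. Its maximum over
all policies, including time-dependent ones, is $V^{H,\star}$, and
\[
\gap(\pi)=V^{H,\star}-V^H(\pi).
\]

\paragraph{Discounted problem.}
Throughout,
\[
\Gamma=1/(1-\gamma),\qquad c=H(1-\gamma).
\]
For $\gamma<1$ let $M^\pi=(I-\gamma P_\pi)^{-1}$, $v^\pi=M^\pi r_\pi$ and
$v^\star=\max_\pi v^\pi$. The advantage is
$\Delta^\pi(s,a)=r(s,a)+\gamma P_av^\pi(s)-v^\pi(s)$. For $\gamma\le1$, the
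$n$-step values are $v_n^\pi=\sum_{j<n}\gamma^jP_\pi^jr_\pi$ and
$Q_n^\pi(s,a)=r(s,a)+\gamma P_av_{n-1}^\pi(s)$.

\paragraph{Average reward problem.}
Every finite MDP has a solution of the modified optimality equations
\cite[\S9.1]{Puterman} in the following sense. There are vectors $\eta,\phi$
with
\begin{equation}\label{eq:opt}
P_a\eta(s)\le\eta(s),\qquad r(s,a)+P_a\phi(s)\le\eta(s)+\phi(s)
\qquad\text{for all }s,a,
\end{equation}
and in each state some action gives equality in both. The vector $\eta$ is the
optimal average reward, and it is constant if the MDP is weakly communicating.
We let $\Lambda$ be any number such that some solution has
$\spn(\phi)\le\Lambda$, and say that the MDP has \emph{span at most $\Lambda$}.
The algorithms do not need to know $\Lambda$.

An MDP is \emph{ergodic} if each deterministic stationary policy induces an
irreducible aperiodic chain. By \cite[Proposition 1]{GHZ} there are then
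constants $C_{\rm m}$ and $\alpha_{\rm m}<1$ such that, for all $\pi$ and $h$,
each row of $P_\pi^h$ is within $C_{\rm m}\alpha_{\rm m}^h$ of the stationary
distribution in total variation. Hence
\begin{equation}\label{eq:mix}
\spn(P_\pi^hr_\pi)\le2C_{\rm m}\alpha_{\rm m}^h ,
\end{equation}
and one can take $\Lambda\le2C_{\rm m}/(1-\alpha_{\rm m})$. We assume ergodicity
only where we say so.

\subsection{Connection between the finite-horizon and discounted problems}
Define
\[
\bias=\begin{cases}
(c+2)/H&\text{if $\eta$ is constant,}\\
(c+1)(c+2)/H&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:transfer}
Let $\gamma\in[1/2,1)$. In any finite MDP, a stationary policy with
$\|v^\star-v^\pi\|_\infty\le\varepsilon$ satisfies
$\gap(\pi)\le(\Lambda+\varepsilon)\,\bias$.
\end{lemma}

The extra factor $c+1$ appears because a discounted optimal policy may accept a
slow, irreversible leak into states of lower average reward.

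\subsection{Gradient properties}
We use soft-max policies $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$ and the
regularizer $\Omega(\theta)=\tau\sum_{s,a}\log\pi_\theta(a|s)$. Without loss of
generality $\sum_a\theta^0_{s,a}=0$ for each $s$. At iteration $k$ the algorithm
draws $N\ge1$ independent episodes under $\pi_k=\pi_{\theta^k}$ and sets
$\theta^{k+1}=\theta^k+\alpha_kg_k$, where
\begin{equation}\label{eq:alg}
g_k=\frac1N\sum_{i=1}^N\sum_{h=0}^{H-1}\omega_h\nabla_\theta\log\pi_k(a_h^i|s_h^i)
\Big(\sum_{h'=h}^{H-1}\gamma^{h'-h}r(s_{h'}^i,a_{h'}^i)-b(s_h^i)\Big)
+\nabla\Omega(\theta^k).
\end{equation}
The baseline $b$ may depend on earlier iterations and satisfies $|b|\le B$.
Three choices of weights give the three algorithms in \cite{GHZ}:
\begin{center}
\begin{tabular}{ll}
Truncated DAE REINFORCE: & $\omega_h=\one\{h<\lfloor\beta H\rfloor\}$, with
fixed $\beta\in(0,1)$ and $\beta H\ge1$;\\
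Doubly Discounted REINFORCE: & $\omega_h=\gamma^h$;\\
untruncated DAE REINFORCE: & $\omega_h=1$.
\end{tabular}
\end{center}
In \cite{GHZ} the DAE sums are divided by their number of terms, which only
rescales $\tau$ and $\alpha_k$.

\begin{assumption}[Coverage]\label{as:cov}
There is $\wmin>0$ such that
$w^\pi(s):=\sum_{h<H}\omega_h\rho_h^\pi(s)\ge\wmin$ for all stationary $\pi$ and
all $s$.
\end{assumption}

Note that $\wmin\le H$. Either one of the two hypotheses of \cite{GHZ} gives
coverage with $\wmin$ independent of $H$. If $\rho$ is positive, take
$\wmin=\min_s\rho(s)$. If the MDP is ergodic, $\gamma\ge1/2$ and
$\lfloor\beta H\rfloor\ge S$, then $\rho$ may be arbitrary. Indeed, each $\pi$
satisfies $P_\pi\ge P_f/A$ for some deterministic policy $f$, so
$w^\pi(s)\ge(2A)^{-S}\min_f\sum_{h<S}\rho_h^f(s)>0$.

The effect of cutting the returns at time $H$ is measured by
\[
y^\pi(s)=\sum_{h<H}\omega_h\rho_h^\pi(s)\,\gamma^{H-h}
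\spn\big(P_\pi^{H-h-1}v^\pi\big),\qquad
\xi=\sup_{\pi,s}\frac{y^\pi(s)}{\sqrt{w^\pi(s)}} .
\]
Fix any $G\ge2H(\min\{H,\Gamma\}+B)+2SA\tau$. Let $\E_k$ denote expectation
given everything before the episodes of iteration $k$.

\begin{lemma}[Mean update]\label{lem:mean}
We have $\|g_k\|_1\le G$ and $\sum_ag_k(s,a)=0$. With $\pi=\pi_k$,
\[
\E_kg_k(s,a)=\tau+\pi(a|s)\big(F(s,a)-\tau A\big),\qquad
F(s,a)=\sum_{h<H}\omega_h\rho_h(s)\big(Q_{H-h}(s,a)-v_{H-h}(s)\big).
\]
Moreover $|F|\le H^2$, and $|F(s,a)-w(s)\Delta(s,a)|\le y(s)$ if $\gamma<1$.
\end{lemma}

\begin{lemma}[Effect of the cut]\label{lem:tail}
Under Assumption~\ref{as:cov}, for $\gamma<1$:
\begin{enumerate}
\item[(a)] truncated DAE has $\xi\le H\Gamma\gamma^{(1-\beta)H}/\sqrt{\wmin}$;
\item[(b)] on an ergodic MDP it also has
$\xi\le2C_{\rm m}H\alpha_{\rm m}^{(1-\beta)H}/((1-\alpha_{\rm m})\sqrt{\wmin})$;
\item[(c)] the doubly discounted algorithm has
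$\xi\le H\Gamma\gamma^H/\sqrt{\wmin}$;
\item[(d)] untruncated DAE has $\xi\le2\Gamma^2\sqrt{S/H}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Let $\gamma<1$, $\pi=\pi_\theta$ and $\pi'=\pi_{\theta+u}$ with
$\|u\|_1\le t\le1/16$. Put $x_{s,a}=\pi(a|s)\Delta^\pi(s,a)$ and
$x_s=(x_{s,a})_a$. For every state $\bar s$,
\[
v^{\pi'}(\bar s)-v^\pi(\bar s)\ge
\sum_sM^\pi(\bar s,s)\big(\langle x_s,u_s\rangle-4t^2\|x_s\|_2\big).
\]
\end{lemma}

\section{DAE REINFORCE algorithm}\label{sec:dae}
We first show that \eqref{eq:alg} solves the discounted problem from every
state. The result covers all three choices of weights.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{as:cov} hold, let $\gamma,\delta\in(0,1)$, and let
$\epsilon>0$ satisfy $\epsilon\ge\epsilon_0:=A^2\Gamma^2\xi/\sqrt{\wmin}$.
Choose
\begin{equation}\label{eq:tuning}
\tau=\frac{\epsilon\,\wmin}{A^3\Gamma^2},\qquad
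\alpha_k=\frac1{16G\sqrt{k+3}\,\log_2(k+3)},
\end{equation}
and put
\[
L=1+\|\theta^0\|_\infty+\log(1+H^2/\tau)+\log(4SA/\delta),\qquad
R=\frac{GA^4\Gamma^3L^2}{\epsilon\,\wmin}.
\]
There is $K=O(R^2\log^2R)$, with an absolute implied constant, such that with
probability at least $1-\delta$,
\[
\|v^\star-v^{\pi_k}\|_\infty\le60L\epsilon\qquad\text{for all }k\ge K .
\]
\end{theorem}

Together with Lemmas~\ref{lem:transfer} and~\ref{lem:tail}, this gives our main
upper bound.

\begin{theorem}\label{thm:dae}
Let Assumption~\ref{as:cov} hold, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$.
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $H(1-\gamma)\ge\frac1{1-\beta}\log\frac{A^2H^4}{\epsilon\wmin}$;
\item[(ii)] the MDP is ergodic, $H(1-\gamma)\ge1$, and
$\alpha_{\rm m}^{(1-\beta)H}\le
\frac{(1-\alpha_{\rm m})\epsilon\wmin}{2C_{\rm m}A^2H^3}$.
\end{enumerate}
Run Truncated DAE REINFORCE with \eqref{eq:tuning}, and let $L,K$ be as in
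Theorem~\ref{thm:disc}. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V^{H,\star}-V^H(\pi_k)\le(\Lambda+60L\epsilon)\,\bias
\qquad\text{for all }k\ge K.
\end{equation}
\end{theorem}

To read off rates, let $H\to\infty$ with $S,A,B,\beta,\delta,\wmin$ fixed and
$\|\theta^0\|_\infty=O(\log H)$. Taking $\epsilon=1/H$ makes $L\epsilon=o(1)$
and keeps $K$ polynomial in $H$.

\begin{corollary}\label{cor:rates}
With $\epsilon=1/H$, Theorem~\ref{thm:dae} applies for large $H$ in each of the
following cases and gives the stated bound.
\begin{enumerate}
\item[(a)] If $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, the bound is
$(\Lambda+o(1))H^{-\sigma}$ on weakly communicating MDPs.
\item[(b)] If $\gamma$ gives equality in (i), the bound is
$O((\Lambda+1)\log H/H)$ on weakly communicating MDPs and
$O((\Lambda+1)\log^2H/H)$ on arbitrary MDPs.
\item[(c)] If $\gamma=1-1/H$, the bound is $(3\Lambda+o(1))/H$ on ergodic MDPs
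with fixed mixing constants.
\end{enumerate}
\end{corollary}

For comparison, the leading bias term of \cite[Theorem 15]{GHZ} is
$S^2AC_{\rm m}^3(1-\alpha_{\rm m})^{-4}H^{-\sigma/2}$. Part (a) doubles the
exponent at the same $\gamma$ and replaces the coefficient by $\Lambda$. The
guarantee also covers every late iterate, and the number of iterations scales as
$\epsilon^{-2}$ up to logarithms, against $\epsilon^{-4}$ in \cite{GHZ}. We have
not optimized the other polynomial factors in $K$.

Without truncation, the last returns of an episode are short, and $\xi$ is only
polynomially small. A vanishing bias is still possible.

\begin{theorem}\label{thm:plain}
Let Assumption~\ref{as:cov} hold and $\gamma\in[1/2,1)$. Untruncated DAE
REINFORCE with \eqref{eq:tuning} and $\epsilon=2A^2\Gamma^4\sqrt{S/(H\wmin)}$
satisfies \eqref{eq:main} with probability at least $1-\delta$. On weakly
communicating MDPs with $\gamma=1-H^{-\sigma}$, the bound is
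$(\Lambda+o(1))H^{-\sigma}$ for $0<\sigma<1/8$, and
$O((\Lambda+\log H)H^{-1/8})$ for $\sigma=1/8$.
\end{theorem}

\section{Doubly Discounted REINFORCE algorithm}\label{sec:dd}
The same argument applies when the score functions are discounted too.

\begin{theorem}\label{thm:dd}
Let Assumption~\ref{as:cov} hold, $\gamma\in[1/2,1)$, $\epsilon\in(0,1]$ and
$H(1-\gamma)\ge\log\frac{A^2H^4}{\epsilon\wmin}$. Doubly Discounted REINFORCE
with \eqref{eq:tuning} satisfies \eqref{eq:main} with probability at least
$1-\delta$. In particular, parts (a) and (b) of Corollary~\ref{cor:rates} hold
for it.
\end{theorem}

\paragraph{Comparison with DAE REINFORCE.}
The upper bounds of \cite{GHZ} suggest that the second discount factor lowers
the bias from $H^{-\sigma/2}$ to $H^{-\sigma}$. In fact the two algorithms obey
the same bound, and its constant cannot be lowered for either.

\begin{proposition}\label{prop:const}
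Let $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, and use \eqref{eq:tuning} with
$\epsilon=1/H$. For each large $H$ there is a communicating two-state MDP with
uniform $\rho$ and $\Lambda=1/4$ with the following property. Each of Truncated
DAE and Doubly Discounted REINFORCE satisfies
$\gap(\pi_k)=(1+o(1))\Lambda H^{-\sigma}$ for all $k\ge K$, with probability at
least $1-\delta$.
\end{proposition}

The second discount factor does improve on \emph{untruncated} DAE, as the next
section shows.

\section{Lower bounds}\label{sec:lower}
A small $\gamma$ makes the algorithm myopic, while a large $\gamma$ exposes it
to the end of the episode. The second effect is measured by
\[
\kappa=\frac1H\sum_{h<H}\omega_h\gamma^{H-h}\in[0,1].
\]

\begin{theorem}\label{thm:lower}
There are $c_0>0$ and $H_0$, depending only on $\beta$, with the following
property. Take any of the three algorithms, any $H\ge H_0$, $\Lambda\ge1$,
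$\gamma\in[0,1]$, $\tau\ge0$, $N\ge1$ and any baseline bounded by $B$. Take any
deterministic step sizes $\alpha_k\ge0$ with $\sum_k\alpha_k^2\le(16G)^{-2}$,
where $G$ is valid for $S=3$, $A=2$. In each case below there are an MDP with
two actions, $\min_s\rho(s)\ge1/20$ and span at most $\Lambda$, and a starting
point with $\|\theta^0\|_\infty=O(\log H)$, for which the stated bound holds
with probability at least $0.99$.
\begin{enumerate}
\item[(a)] The MDP is communicating with two states, and
$\inf_k\gap(\pi_k)\ge c_0\min\{1,\Lambda(1-\gamma)+\kappa\}$.
\item[(b)] The MDP has at most three states, and
$\inf_k\gap(\pi_k)\ge c_0\min\{1,\Lambda H(1-\gamma)^2+\kappa\}$.
\end{enumerate}
\end{theorem}

The step sizes \eqref{eq:tuning} are admissible, since
$\sum_{n\ge3}1/(n\log_2^2n)\le\log2<1$. The hard MDP and the starting point may
depend on $H$, $\gamma$ and $\tau$, and ``worst case'' below refers to both. Our
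upper bounds are uniform over these MDPs and starting points, with one tuning.

\begin{corollary}\label{cor:sharp}
Let $1\le\Lambda\le\sqrt H$. Consider the MDPs with $S\le3$, $A=2$,
$\min_s\rho(s)\ge1/20$ and span at most $\Lambda$, and the tunings and starting
points of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] For Truncated DAE and for Doubly Discounted REINFORCE, the smallest
worst-case bias over all tunings is $\Theta(\Lambda\log H/H)$ on the weakly
communicating MDPs and $\Theta(\Lambda\log^2H/H)$ on all of them.
\item[(b)] Untruncated DAE has worst-case bias $\Omega(\sqrt{\Lambda/H})$ on the
communicating MDPs, for every tuning.
\item[(c)] With $\gamma=1$ the worst-case bias on the communicating MDPs is
$\Omega(1)$.
\end{enumerate}
\end{corollary}

Part (c) includes plain REINFORCE, whose update is an unbiased estimate of the
gradient of the true objective $HV^H$. A fictitious discount therefore does more
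than reduce variance: it removes traps that the true objective has over
stationary policies.

Finally, the order $1/H$ in Corollary~\ref{cor:rates}(c) cannot be improved.

\begin{proposition}\label{prop:stat}
There is a two-state MDP with all transition probabilities at least $1/4$ in
which every stationary policy has $\gap(\pi)\ge1/(16H)$ for all $H\ge3$.
\end{proposition}

\section{Conclusion and extensions}\label{sec:end}
The two algorithms of \cite{GHZ} need no ergodicity, and their best worst-case
bias exceeds $\Lambda/H$ by one logarithm on weakly communicating MDPs and by
two in general.

These logarithms can be removed by changing how trajectories are collected.
Suppose that $\rho_{\min}=\min_s\rho(s)>0$. To extend a trajectory, discard its
last action, draw episodes until one starts at its last state, and append that
episode. By the Markov property this samples trajectories of any length $H'$.
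Take $\gamma=1-1/H$, $\epsilon=1/H$ and a sufficiently large
$H'=O(H\log(AH/\rho_{\min}))$. Apply Theorem~\ref{thm:disc} and
Lemma~\ref{lem:tail}(c) with horizon $H'$, and Lemma~\ref{lem:transfer} with
horizon $H$. The resulting bias is at most $(6\Lambda+o(1))/H$ in every finite
MDP, at an expected cost of $O(H'/(H\rho_{\min}))$ episodes per trajectory.

For untruncated DAE our bounds do not match. Its best exponent on weakly
communicating MDPs lies between $1/8$ and $1/2$, and we leave its value open.

\appendix
\section*{Appendix}

\section{Preliminary facts}
Let $\slack(s,a)=\eta(s)+\phi(s)-r(s,a)-P_a\phi(s)\ge0$ be the slack in
\eqref{eq:opt}, and shift $\phi$ so that $\min\phi=0$. By telescoping, any
policy, stationary or not, has
\[
HV^H=\E\sum_{h<H}\big(\eta(s_h)-\slack(s_h,a_h)\big)+\rho\phi-\E\phi(s_H).
\]
Every policy has $\E\eta(s_h)\le\rho\eta$. A policy that attains both equalities
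in \eqref{eq:opt} has $\E\eta(s_h)=\rho\eta$ and no slack. Therefore
\begin{align}
HV^{H,\star}&\le H\rho\eta+\rho\phi,\label{eq:Vup}\\
\gap(\pi)&\ge\frac1H\E\sum_{h<H}
\big(\eta(s_0)-\eta(s_h)+\slack(s_h,a_h)\big)-\frac{\spn(\phi)}H .
\label{eq:gaplow}
\end{align}

\subsection{Proof of Lemma~\ref{lem:transfer}}
Put $U=\Gamma\eta+\phi$ and $\Lambda'=\Lambda+\varepsilon$. By \eqref{eq:opt},
every stationary policy satisfies
\begin{equation}\label{eq:super}
r_\pi+\gamma P_\pi U\le U-\gamma\Gamma(\eta-P_\pi\eta)-(1-\gamma)P_\pi\phi .
\end{equation}
The right side is at most $U$, so $v^\pi\le U$. For a policy attaining both
equalities in \eqref{eq:opt}, the left side equals
$U-(1-\gamma)P_\pi\phi\ge U-(1-\gamma)\Lambda$, so $v^\star\ge U-\Lambda$. For
the given policy, $D=U-v^\pi$ therefore has entries in $[0,\Lambda']$.

Since $r_\pi=v^\pi-\gamma P_\pi v^\pi$,
\[
HV^H(\pi)=\rho v^\pi-\rho_Hv^\pi+(1-\gamma)\sum_{n=1}^H\rho_nv^\pi
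\ \ge\ \rho\phi+\sum_{n=1}^H\rho_n\eta-(c+2)\Lambda' .
\]
Here we substituted $v^\pi=\Gamma\eta+\phi-D$ and used $\rho\eta\ge\rho_H\eta$.
With \eqref{eq:Vup} this gives
\[
H\gap(\pi)\le(c+2)\Lambda'+\sum_{n=1}^H(\rho\eta-\rho_n\eta),
\]
which proves the claim when $\eta$ is constant.

In general, subtract $r_\pi+\gamma P_\pi v^\pi=v^\pi$ from \eqref{eq:super} to
get $\gamma\Gamma(\eta-P_\pi\eta)\le D-\gamma P_\pi D$. Multiply by $\rho_h$ and
sum over $h<n$:
\[
\gamma\Gamma(\rho\eta-\rho_n\eta)\le\rho D+(1-\gamma)\sum_{h=1}^{n-1}\rho_hD
\le\Lambda'\big(1+(1-\gamma)(n-1)\big).
\]
Summing over $n\le H$ and using $\gamma\ge1/2$ yields
$\sum_n(\rho\eta-\rho_n\eta)\le c(c+2)\Lambda'$. \qed

\subsection{Proofs of Lemmas~\ref{lem:mean}, \ref{lem:tail} and~\ref{lem:step}}
\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The vector $\nabla\log\pi(a'|s')$ has entries
$\one\{s=s'\}(\one\{a=a'\}-\pi(a|s))$ and $\ell_1$ norm at most $2$. The vector
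$\nabla\Omega$ has entries $\tau(1-A\pi(a|s))$ and $\ell_1$ norm at most
$2SA\tau$. Both sum to zero over $a$, and each return lies in
$[0,\min\{H,\Gamma\}]$. This gives the first two claims and $|F|\le H^2$.

Given $(s_h,a_h)$, the return from step $h$ has mean $Q_{H-h}(s_h,a_h)$. The
baseline term has mean zero. The formula for $\E_kg_k$ follows. Finally,
$v_n=v-\gamma^nP_\pi^nv$ implies
\[
Q_n(s,a)-v_n(s)=\Delta(s,a)-\gamma^n\big[(P_a-P_\pi)P_\pi^{n-1}v\big](s),
\]
and the bracket is at most $\spn(P_\pi^{n-1}v)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We always have $\spn(P_\pi^nv)\le\Gamma$. Under \eqref{eq:mix} we also have
\[
\spn(P_\pi^nv)\le\sum_{j\ge0}\spn(P_\pi^{n+j}r_\pi)
\le2C_{\rm m}\alpha_{\rm m}^n/(1-\alpha_{\rm m}).
\]
For truncated DAE, $H-h-1\ge(1-\beta)H$ whenever $\omega_h\ne0$. For double
discounting, $\omega_h\gamma^{H-h}=\gamma^H$. As $y(s)$ has at most $H$ terms,
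(a)--(c) follow.

For (d), fix $t<H$. Let $f_i(z)$ be the probability that the first visit to $z$
occurs at time $i$. Since $\rho_j(z)\le\sum_{i\le j}f_i(z)$,
\[
\sum_{j=0}^t\rho_j(z)P_\pi^{t-j}(z,s)\le\sum_{i+n\le t}f_i(z)P_\pi^n(z,s)
\le\sum_{h\le t}\rho_h(s)\le w(s).
\]
Summing over $z$ gives $(t+1)\rho_t(s)\le Sw(s)$. Since also $\rho_t(s)\le1$, we
get $\rho_t(s)\le\sqrt{Sw(s)/(t+1)}$. The sequence $\gamma^{H-h}$ increases in
$h$ and $(h+1)^{-1/2}$ decreases, so Chebyshev's sum inequality gives
\[
y(s)\le\Gamma\sqrt{Sw(s)}\sum_{h<H}\frac{\gamma^{H-h}}{\sqrt{h+1}}
\le\Gamma\sqrt{Sw(s)}\cdot\frac{\Gamma\cdot2\sqrt H}H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Row $s$ of $I-\gamma P_\pi$ is the $\pi(\cdot|s)$-average of the rows belonging
to the individual actions. Determinants and cofactors are multilinear in rows.
Cramer's rule therefore gives
\[
M^{\pi_\theta}=\sum_fq_\theta(f)M^f,\qquad
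q_\theta(f)\propto\det(I-\gamma P_f)\exp\Big(\sum_s\theta_{s,f(s)}\Big),
\]
where $f$ ranges over deterministic policies and $\sum_fq_\theta(f)=1$. The
determinants are positive, because they equal $1$ at $\gamma=0$ and do not
vanish on $[0,1)$. The sums $\sum_su_{s,f(s)}$ for two policies $f$ differ by at
most $t$. Hence $e^{-t}M^\pi\le M^{\pi'}\le e^tM^\pi$ entrywise.

Let $Z_s=\sum_a\pi(a|s)e^{u_{s,a}}\in[e^{-t},e^t]$. We have
$v^{\pi'}-v^\pi=M^{\pi'}(r_{\pi'}+\gamma P_{\pi'}v^\pi-v^\pi)$ and
$\sum_ax_{s,a}=0$, so
\[
v^{\pi'}(\bar s)-v^\pi(\bar s)
=\sum_{s,a}M^{\pi'}(\bar s,s)\,Z_s^{-1}x_{s,a}\big(e^{u_{s,a}}-1\big).
\]
Each summand equals $M^\pi(\bar s,s)x_{s,a}u_{s,a}$ times a factor in
$[e^{-3t},e^{3t}]\subset[1-4t,1+4t]$. It remains to note that
$\sum_a|x_{s,a}u_{s,a}|\le t\|x_s\|_2$.
\end{proof}

\subsection{A confinement lemma}
\begin{lemma}\label{lem:confine}
Let $z_{k+1}=z_k+\alpha_k\chi_k$, where $\chi_k$ is determined by iterations
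$0,\dots,k$, $|\chi_k|\le G$ and $\sum_k\alpha_k^2\le(16G)^{-2}$. Put
$Z=\sup_n|\sum_{k<n}\alpha_k(\chi_k-\E_k\chi_k)|$. Then
$\prob(Z>x)\le2e^{-128x^2}$. Moreover, on any sample path where $z_0\le\bar z$,
and $\E_k\chi_k\le0$ for all $k<n$ with $z_k>\bar z$, we have
$z_n\le\bar z+1/16+2Z$.
\end{lemma}
\begin{proof}
The first claim is the maximal Azuma--Hoeffding inequality. For the second, let
$j\le n$ be the last index with $z_j\le\bar z$. If $j<n$, then
$z_{j+1}\le\bar z+1/16$. The later conditional means are nonpositive, so
$z_n-z_{j+1}\le2Z$.
\end{proof}

\section{Proofs of the upper bounds}
\subsection{Proof of Theorem~\ref{thm:disc}}
Write $v^k=v^{\pi_k}$ and $\Delta^k=\Delta^{\pi_k}$, and set
\[
\nu=\frac{\tau A}{\sqrt{\wmin}},\qquad T=\frac{2AL}\tau,\qquad
k_0=\big\lceil(GL/\tau)^2\big\rceil,\qquad\zeta=\frac{19L\epsilon}\Gamma .
\]
The condition $\epsilon\ge\epsilon_0$ says that $\xi\le\nu$. Thus, for every
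policy and state,
\begin{equation}\label{eq:nu}
y(s)+\tau A\le2\nu\sqrt{w(s)} .
\end{equation}

\paragraph{Step 1: the parameters stay bounded.}
Let $\ell=\log(4SA/\delta)>1$, and apply Lemma~\ref{lem:confine} to each process
$z_k=-\theta^k_{s,a}$. With probability at least $1-\delta/2$, all $SA$ of them
have $2Z\le\ell$. We work on this event.

Since $\sum_a\theta^k_{s,a}=0$, we have $\sum_ae^{\theta^k_{s,a}}\ge A$. If
$\theta^k_{s,a}\le-\log(1+H^2/\tau)$, then
$\pi_k(a|s)\le\tau/(A(\tau+H^2))$, and Lemma~\ref{lem:mean} gives
$\E_kg_k(s,a)\ge0$. Lemma~\ref{lem:confine} and the zero sum now yield
\begin{equation}\label{eq:box}
-L\le\theta^k_{s,a}\le(A-1)L\qquad\text{for all }k,s,a.
\end{equation}

\paragraph{Step 2: all values are almost nondecreasing.}
Let $\ell_i=\log(4S(i+1)^2/\delta)$. Then $1\le\ell_i\le2L\log_2(i+3)$, so
\begin{equation}\label{eq:small}
4\alpha_iG^2\ell_i\le\tau\qquad\text{for }i\ge k_0 .
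\end{equation}
Fix a state $\bar s$. With $M,x,w,y$ evaluated at $\pi_k$, define
\[
X_k=\sum_sM(\bar s,s)\langle x_s,g_k(s,\cdot)\rangle,\qquad
W_k=\sum_sM(\bar s,s)\,w(s)\|x_s\|_2^2 .
\]
The rows of $M$ sum to $\Gamma$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_sM(\bar s,s)\sqrt{w(s)}\,\|x_s\|_2\le\sqrt{\Gamma W_k}.
\end{equation}
In particular $|X_k|\le G\sqrt{\Gamma W_k/\wmin}$. By Lemma~\ref{lem:mean},
$\sum_ax_{s,a}=0$, \eqref{eq:nu} and \eqref{eq:cs},
\[
\E_kX_k\ge W_k-\sum_sM(\bar s,s)\big(y(s)+\tau A\big)\|x_s\|_2
\ge W_k-2\nu\sqrt{\Gamma W_k}.
\]
For $k\ge k_0$, apply Lemma~\ref{lem:step} with $t=\alpha_kG$. By
\eqref{eq:small} and \eqref{eq:cs}, its error term is at most
$\alpha_k\nu\sqrt{\Gamma W_k}$. Since
$3\nu\sqrt{\Gamma W_k}\le W_k/2+\frac92\Gamma\nu^2$, we obtain
\begin{equation}\label{eq:onestep}
v^{k+1}(\bar s)-v^k(\bar s)\ge-Y_k-\tfrac92\Gamma\nu^2\alpha_k,\qquad
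Y_k:=\alpha_k\big(\E_kX_k-X_k-W_k/2\big).
\end{equation}

Put $\mu_i=\wmin/(\alpha_iG^2\Gamma)$. For $k\ge i$, Hoeffding's lemma and
$\alpha_k\le\alpha_i$ give
\[
\E_ke^{\mu_iY_k}\le\exp\Big(\frac{\mu_i^2\alpha_k^2G^2\Gamma W_k}{2\wmin}
-\frac{\mu_i\alpha_kW_k}2\Big)\le1 .
\]
By the maximal inequality for nonnegative supermartingales,
$\sup_j\sum_{k=i}^{j-1}Y_k\le\ell_i/\mu_i$ except with probability
$e^{-\ell_i}$. Summed over all $\bar s$ and $i$, these probabilities total less
than $\delta/2$. We exclude these events too.

For $i\ge k_0$, \eqref{eq:small} gives
$\ell_i/\mu_i\le\Gamma\tau/\wmin\le L\epsilon/\Gamma$. Also
$\frac92\Gamma\nu^2\cdot2T=18L\epsilon/\Gamma$. Summing \eqref{eq:onestep}, we
conclude that
\begin{equation}\label{eq:mono}
v^j\ge v^i-\zeta\quad\text{entrywise, whenever }k_0\le i\le j
\text{ and }\sum_{k=i}^{j-1}\alpha_k\le2T .
\end{equation}

\paragraph{Step 3: each window performs a step of value iteration.}
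We have $\alpha_k\le1/(16G)\le T$ and $\sum_k\alpha_k=\infty$. So the indices
$k\ge k_0$ split into consecutive windows $[i,j)$ with
$T\le\sum_{k=i}^{j-1}\alpha_k\le2T$. Fix a window and a pair $(s,a)$.

If $\E_kg_k(s,a)\ge\tau$ throughout the window, then
$\theta^j_{s,a}-\theta^i_{s,a}\ge\tau T-\ell>AL$, contradicting \eqref{eq:box}.
Hence $\E_kg_k(s,a)<\tau$ for some $k\in[i,j)$. For this $k$,
Lemma~\ref{lem:mean} and \eqref{eq:nu} give
\[
\Delta^k(s,a)\le\frac{y(s)+\tau A}{w(s)}\le\frac{2\tau A}{\wmin}
\le\frac{2L\epsilon}\Gamma .
\]
Using \eqref{eq:mono} from $k$ to $j$ and from $i$ to $k$,
\[
v^j(s)\ge r(s,a)+\gamma P_av^k(s)-\Delta^k(s,a)-\zeta
\ge r(s,a)+\gamma P_av^i(s)-\frac{40L\epsilon}\Gamma .
\]
Taking for $a$ a discounted optimal action at $s$ shows that
\[
\|v^\star-v^j\|_\infty\le\gamma\|v^\star-v^i\|_\infty+40L\epsilon/\Gamma .
\]

\paragraph{Step 4: counting iterations.}
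After $n\ge\Gamma L$ windows the error is at most
$\Gamma e^{-L}+40L\epsilon$, and
$\Gamma e^{-L}\le\Gamma\tau/H^2\le\epsilon$. By \eqref{eq:mono}, iterates inside
the next window lose at most a further $\zeta\le19L\epsilon$. Thus the error is
at most $60L\epsilon$ from the end of window $\lceil\Gamma L\rceil$ onwards.

The step sizes in those first windows sum to at most
$2T\lceil\Gamma L\rceil\le8R/G$. On the other hand, $k_0\le R^2+1$ and
\[
\sum_{k=k_0}^{K-1}\alpha_k\ge\frac{K-k_0}{16G\sqrt{K+3}\,\log_2(K+3)} .
\]
Since $R\ge2$, this exceeds $8R/G$ for some $K=O(R^2\log^2R)$. \qed

\subsection{Proofs of Theorems~\ref{thm:dae}, \ref{thm:plain} and~\ref{thm:dd}}
By Theorem~\ref{thm:disc} and Lemma~\ref{lem:transfer}, it suffices to check
that $\epsilon\ge\epsilon_0$. For Theorem~\ref{thm:plain} this is
Lemma~\ref{lem:tail}(d).

In the other two theorems $c\ge1$, because $\wmin\le H$ and $H\ge2$. Thus
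$\Gamma\le H$. Using $\gamma^H\le e^{-c}$, parts (a), (b) and (c) of
Lemma~\ref{lem:tail} bound $\epsilon_0$ by
\[
\frac{A^2H^4e^{-(1-\beta)c}}{\wmin},\qquad
\frac{2C_{\rm m}A^2H^3\alpha_{\rm m}^{(1-\beta)H}}{(1-\alpha_{\rm m})\wmin},
\qquad\frac{A^2H^4e^{-c}}{\wmin},
\]
respectively. Each is at most $\epsilon$ under the corresponding hypothesis. The
stated rates, including Corollary~\ref{cor:rates}, follow by substitution, since
$L=O(\log H)$ in every case. \qed

\section{Proofs of the lower bounds}
We write $\gtrsim$ for inequality up to a positive constant that depends only on
$\beta$.

\subsection{A trapping criterion}
Consider an MDP with two actions. Mark one action in each of the states $1$ and
$2$. Let $o_s$ be the probability of the marked action at $s$ divided by that of
the other action, and put
\[
D_s=\sum_{h<H}\omega_h\rho_h(s)
\big(Q_{H-h}(s,\text{marked})-Q_{H-h}(s,\text{other})\big).
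\]

\begin{lemma}\label{lem:trap}
Let $t_1,t_2>0$. Suppose that every policy in the region
$\{o_1\le2t_1,\ o_2\le2t_2\}$ satisfies $D_s\le\tau(t_s-1/t_s)$ for $s=1,2$.
Start at $o_s=t_s$, with step sizes as in Theorem~\ref{thm:lower}. Then all
iterates stay in the region with probability at least $0.99$.
\end{lemma}
\begin{proof}
The process $\log o_s$ has increments $\alpha_k\chi_k$ with
$|\chi_k|\le\|g_k\|_1\le G$. By Lemma~\ref{lem:mean},
\[
\E_k\chi_k=\frac{2o_s}{(1+o_s)^2}\big(D_s-\tau(o_s-1/o_s)\big).
\]
This is nonpositive when $\pi_k$ is in the region and $o_s>t_s$. With
probability at least $1-4e^{-8}>0.99$, both processes have $Z\le1/4$ in
Lemma~\ref{lem:confine}. Induction on $k$ then gives
$\log o_s\le\log t_s+9/16<\log(2t_s)$ at every iteration.
\end{proof}

In the examples below, bounds on the gap refer to all policies in the trapping
region.

\subsection{The cost of discounting}
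\paragraph{Example 1.}
Let $\gamma<1$, and set
\[
m=2\min\{\Lambda,\Gamma\}\ge2,\qquad
u=\frac{(1-\gamma)m}8=\frac14\min\{1,\Lambda(1-\gamma)\},\qquad
\ell\in\{0,(1-\gamma)u\}.
\]
There are three states and two actions, \emph{up} and \emph{down}. In state 1,
down leads to state 2 with probability $1/m$. In state 2, up leads to state 1
with probability $1/m$, and down leads to state 3 with probability $\ell$. In
all other cases the state does not change.

Let $\Phi=(\Gamma/2+m/8,\ \Gamma/2,\ 0)$ and
$r(s,a)=\Phi(s)-\gamma P_a\Phi(s)$. Then $r(3,\cdot)=0$ and
\[
r(1,\text{up})=\tfrac12+u,\quad r(1,\text{down})=\tfrac12+u+\tfrac\gamma8,\quad
r(2,\text{up})=\tfrac12-\tfrac\gamma8,\quad
r(2,\text{down})=\tfrac12+\tfrac{\gamma\Gamma\ell}2 ,
\]
all of which lie in $[0,1]$. The equations \eqref{eq:opt} are solved by
$\eta=(\frac12+u,\frac12+u,0)$ and $\phi=(m(u+\gamma/8),0,0)$. Up gives both
equalities, and down has slack at least $u/2$ in states 1 and 2. Also
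$\spn(\phi)\le3m/8=3\Gamma u\le\Lambda$.

By telescoping, $Q_n(s,a)=\Phi(s)-\gamma^nP_aP_\pi^{n-1}\Phi(s)$. If
$\psi(1)\ge\psi(2)\ge\psi(3)$, then $m\ge2$ gives
\[
P_\pi\psi(1)\ge\tfrac12\big(\psi(1)+\psi(2)\big)\ge P_\pi\psi(2)\ge P_\pi\psi(3).
\]
So $P_\pi^{n-1}\Phi$ is nonincreasing in the state, and
$Q_n(s,\text{up})\le Q_n(s,\text{down})$ for all $\pi,n,s$. Mark up in both
states. Then $D_s\le0$, and Lemma~\ref{lem:trap} applies with $t_1=t_2=1$ for
every $\tau\ge0$. In the region, down has probability at least $1/3$ in states 1
and 2.

\emph{Without leak.} Take $\ell=0$, delete state 3, and let $\rho$ be uniform.
This MDP is communicating. For $c\ge36$, \eqref{eq:gaplow} gives
\begin{equation}\label{eq:ex1a}
\gap(\pi)\ge u/6-3u/c\gtrsim\min\{1,\Lambda(1-\gamma)\}.
\end{equation}

\emph{With leak.} Take $\ell=(1-\gamma)u$ and let $\rho$ be uniform on the three
states. Given $s_0=2$, let $z_h$ and $z'_h$ be the probabilities of $s_h\ne1$
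and of $s_h=3$. We have $z_{h+1}\ge(1-\frac1m)z_h+\frac1{3m}(1-z_h)$, so
$z_h\ge1/4$ by induction. Hence
$z'_{h+1}\ge z'_h+\frac\ell3(\frac14-z'_h)$, which gives
$z'_h\ge\frac14(1-(1-\ell/3)^h)$. By \eqref{eq:gaplow},
\[
\gap(\pi)\ge\frac1{6H}\sum_{h<H}z'_h-\frac{3u}c .
\]
The first term is $\gtrsim\min\{1,H\ell\}=\min\{1,cu\}$. For $c\ge1$, the second
is at most $3\min\{1,cu\}/c$. So there is an absolute constant $C_1\ge36$ such
that, for $c\ge C_1$,
\begin{equation}\label{eq:ex1b}
\gap(\pi)\gtrsim\min\{1,cu\}\gtrsim\min\{1,\Lambda H(1-\gamma)^2\}.
\end{equation}

\subsection{The cost of the cut}
Assume here that $\gamma\ge0.99$ and $\kappa\ge1/H$, and that $H$ is large
enough for $\bar w:=\sum_h\omega_h\ge9$. We give one example for each of three
ranges of $\tau$. All have two states and $\rho=(19/20,1/20)$. The action
\emph{stay} keeps the state, and \emph{swap} changes it. Each state can be
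reached from the other in one step, so the MDPs are communicating and
\eqref{eq:opt} forces $\spn(\phi)\le1$.

\paragraph{Example 2: $\tau\le\kappa/2560$.}
Let $\hat s_h$ be the state reached from state 1 by $h$ swaps. Put
$\Phi(s)=\frac14\one\{s\ne\hat s_H\}$, $d=\kappa/128$ and
\[
r(s,a)=\tfrac12+d\,\one\{a=\text{stay}\}+\Phi(s)-\gamma P_a\Phi(s)\in[0,1].
\]
Mark stay in both states, and take $t_1=t_2=1/(40H)$. In the region, the
expected number of stays in $H$ steps is at most $1/20$ from either state. Thus
$\rho_h(\hat s_h)\ge(19/20)^2\ge0.9$.

By telescoping,
\[
Q_{H-h}(s,\text{stay})-Q_{H-h}(s,\text{swap})\le2d-\gamma^{H-h}J_h(s),
\]
where
\[
J_h(s)=\E[\Phi(s_H)\mid s_h=s,a_h=\text{stay}]
-\E[\Phi(s_H)\mid s_h=s,a_h=\text{swap}].
\]
We always have $J_h\ge-1/4$. Suppose that $s_h=\hat s_h$ and all actions after
step $h$ are swaps, which has probability at least $19/20$. Then $\Phi(s_H)$ is
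$1/4$ if $a_h$ is stay and $0$ if it is swap. Hence $J_h(\hat s_h)\ge0.9/4$.

On its support, $\omega_h\gamma^{H-h}$ is a geometric sequence with ratio $1$ or
$1/\gamma$ and at least two terms. The neighbors of a term sum to at most $3$
times that term. So the even and the odd indices each carry at least a quarter
of the total $H\kappa$. For either state $s$, the indices with $\hat s_h=s$ form
one parity class. Therefore
\[
D_s\le2dH-\frac{H\kappa}4\Big(\frac14\cdot0.81-\frac34\cdot0.1\Big)
\le-\frac{H\kappa}{64}\le-40H\tau\le\tau(t_s-1/t_s),
\]
and Lemma~\ref{lem:trap} applies.

The total reward of an episode is
\[
\frac H2+d\cdot\#\{\text{stays}\}+(1-\gamma)\sum_{h=1}^H\Phi(s_h)
+\Phi(s_0)-\Phi(s_H).
\]
Compare with the policy that goes at once to the state where $\Phi=1/4$ and
stays there. This gives $H\gap(\pi)\ge d(H-2)-1/4$, so $\gap(\pi)\ge d-1/H$.

\paragraph{Example 3: $\kappa/2560<\tau\le\bar w/2160$.}
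Put $d=\kappa/7680$ and $t=3\tau/\bar w$. Then $d,t\le1/720$ and $d\le\tau/3$.
Let
\[
r(1,\text{stay})=\tfrac12,\quad r(1,\text{swap})=0,\quad
r(2,\text{stay})=\tfrac12+d,\quad r(2,\text{swap})=\tfrac12 .
\]
Mark swap in state 1 and stay in state 2, and take $t_1=t$ and $t_2=2$. In the
region, the marked actions have probabilities $p_1\le2t$ and $p_2\le4/5$.

We have $0\le r_\pi(2)-r_\pi(1)\le d+t$. Applying $P_\pi$ multiplies the
difference between the two entries of a vector by $p_2-p_1$. Hence
$|v_n(2)-v_n(1)|\le5(d+t)$. Also
$\rho_{h+1}(2)\le2t+\frac45\rho_h(2)$, so
$\rho_h(2)\le10t+\frac1{20}(\frac45)^h\le0.1$. It follows that
$w(1)\ge0.9\bar w$ and $w(2)\le30\tau+1/4$. Consequently
\begin{align*}
D_1&\le w(1)\big(-\tfrac12+5(d+t)\big)\le-\bar w/3=-\tau/t,\\
D_2&\le6(d+t)\big(30\tau+\tfrac14\big)
=180(d+t)\tau+\frac{3d}2+\frac{9\tau}{2\bar w}\le\frac{3\tau}2,
\end{align*}
and Lemma~\ref{lem:trap} applies. In the region $V^H(\pi)\le\frac12+0.1d$, while
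$V^{H,\star}\ge\frac12+d-1/H$. So $\gap(\pi)\ge d/2-1/H$.

\paragraph{Example 4: $\tau>\bar w/2160$.}
Let both actions swap. The marked action pays $d=1/2160$ and the other pays $0$.
Then $D_s=d\,w(s)\le\tau$, so Lemma~\ref{lem:trap} applies with $t_1=t_2=2$. The
marked action has probability at most $4/5$, so $\gap(\pi)\ge d/5$.

\medskip
In all three examples $|\log t_s|=O(\log H)$, because $\kappa\ge1/H$ and
$\bar w\le H$. All three give $\gap(\pi)\ge\kappa/15360-1/H$. With $C_2=30720$,
we conclude that for every $\tau\ge0$ one of them satisfies
\begin{equation}\label{eq:ex2}
\gap(\pi)\ge\kappa/C_2,\qquad
\text{provided that }\gamma\ge0.99\text{ and }\kappa\ge C_2/H .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}
For all three algorithms,
\begin{equation}\label{eq:kappa}
\kappa\ge\frac{\lfloor\beta H\rfloor}H\,\gamma^H\gtrsim e^{-2c}
\qquad\text{if }\gamma\ge1/2 .
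\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $c\le C_1$. For large $H$ we have $\gamma\ge0.99$, and
$\kappa\gtrsim1$ by \eqref{eq:kappa}. So \eqref{eq:ex2} gives a gap $\gtrsim1$,
which proves both parts.

Now let $c>C_1$. The terms containing $\Lambda$ are supplied by \eqref{eq:ex1a}
and \eqref{eq:ex1b}. If $\kappa\le C_2(1-\gamma)$, these bounds are also
$\gtrsim\kappa$. Otherwise $\kappa>C_2/H$ and $1-\gamma<1/C_2$, so
\eqref{eq:ex2} applies. We then take whichever example gives the larger bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bounds in (a) are Corollary~\ref{cor:rates}(b) and
Theorem~\ref{thm:dd}, with $\wmin=1/20$ and $\delta=0.01$. For the lower bounds,
suppose first that $c\le\frac18\log H$. Then \eqref{eq:kappa} gives
$\kappa\gtrsim H^{-1/4}\gtrsim\Lambda\log^2H/H$. If instead $c>\frac18\log H$,
use $\Lambda(1-\gamma)=\Lambda c/H$ and $\Lambda H(1-\gamma)^2=\Lambda c^2/H$.

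Part (c) follows from \eqref{eq:kappa} with $c=0$. In (b), the cases $\gamma=1$
and $\gamma<1/2$ give a gap $\gtrsim1$. Otherwise
$\kappa=\gamma(1-\gamma^H)/c\gtrsim\min\{1,1/c\}$, and
$\Lambda c/H+1/c\ge2\sqrt{\Lambda/H}$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:const} and~\ref{prop:stat}}
\begin{proof}[Proof of Proposition~\ref{prop:const}]
Let action $a\in\{1,2\}$ lead to state $a$. Put $\Phi=(1/4,0)$,
$d=(1-\gamma)/\sqrt c$ and
\[
r(s,a)=\tfrac12+\Phi(s)-\gamma\Phi(a)-d\,\one\{a=1\}.
\]
For large $H$, \eqref{eq:opt} is solved by $\phi=\Phi$ and
$\eta=\frac12+\frac{1-\gamma}4-d$. Action 2 has slack
$\frac{1-\gamma}4-d=(1-o(1))\Lambda H^{-\sigma}$.

By telescoping,
$v^\pi(s)=\Gamma/2+\Phi(s)-d\,\E\sum_h\gamma^h\one\{a_h=1\}$, so
$v^\star(s)-v^\pi(s)\ge d\,\pi(1|s)$. For large $H$ we have
$\epsilon\ge\epsilon_0$ for both algorithms, as shown in the proofs of
Theorems~\ref{thm:dae} and~\ref{thm:dd}. On the event of
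Theorem~\ref{thm:disc}, for $k\ge K$,
\[
\pi_k(1|s)\le\frac{60L}{Hd}=\frac{60L}{\sqrt c}=o(1).
\]
Now \eqref{eq:gaplow} gives $\gap(\pi_k)\ge(1-o(1))\Lambda H^{-\sigma}$.
Lemma~\ref{lem:transfer} gives the matching upper bound on the same event.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Let action $a\in\{1,2\}$ lead to state $a$ with probability $3/4$, and let
$r(s,a)=\frac12\one\{s=1\}+\frac18\one\{a=2\}$. Action 1 gives up $1/8$ now and
gains $1/4$ in expectation at the next step, if there is one. Hence
\[
H\gap(\pi)=\frac18\Big(\sum_{h\le H-2}\prob(a_h=2)+\prob(a_{H-1}=1)\Big).
\]
Each state has probability at least $1/4$ at times $H-2$ and $H-1$. For a
stationary policy, the terms for these two times therefore sum to at least
$\frac14\sum_s(\pi(2|s)+\pi(1|s))=\frac12$.
\end{proof}

\end{document}
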